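# WELL-POSEDNESS ALONG FLATS AND THE LIMITS OF COERCIVITY CONDITIONS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng proved that a convex vector optimization problem in $\mathbb R^n$ is well-posed when each objective satisfies a relative interior (weak coercivity) condition. This paper determines how far that condition can be relaxed for unconstrained problems. Suppose that each objective is well-posed, and is well-posed along every affine subspace missing its minimizers. We show that the upper image is then closed, and that sequences whose values approach the weakly efficient values approach the weakly efficient set. This part holds for any closed convex feasible set. Conversely, for every unconstrained objective that attains its minimum but violates the condition, we construct a weakly coercive partner in one more variable such that the pair is ill-posed. No affine subspace of dimension $1,\dots,n-1$ can be omitted from the condition. If the set of weakly efficient values must also be closed, no weakest condition of this kind exists. We also prove that the finite convex functions which stay well-posed after adding any least squares term are closed under addition.

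**Keywords.** Vector optimization, weakly efficient solution, well-posedness, weak coercivity, error bounds, flat asymptotes.

## 1. Introduction

We consider the convex vector optimization problem

$$(\mathcal P)\qquad \min\ F(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t. } x\in C,$$

where each $f_i$ is a finite convex function on $\mathbb R^n$ and $C$ is nonempty, closed and convex. A point $\bar x\in C$ is weakly efficient if no $x\in C$ has $f_i(x)<f_i(\bar x)$ for all $i$. The set of such points is denoted by $E_w$. Our standing assumption is

$$\arg\min_C f_i\ne\emptyset\qquad\forall i\in[1,m].\tag{1}$$

Let $\Lambda$ be the unit simplex of $\mathbb R^m$, and put $f_\lambda=\lambda^TF$, $p(\lambda)=\inf_Cf_\lambda$ and $S_\lambda=\arg\min_Cf_\lambda$. By convexity,

$$E_w=\bigcup_{\lambda\in\Lambda}S_\lambda.\tag{2}$$

Write $g(x)=\operatorname{dist}(F(x)\mid F(E_w))$. Deng [5] calls $(\mathcal P)$ *well-posed* if $F(E_w)$ is closed and all sequences $\{x(k)\}\subset C$ satisfy

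$$[g(x(k))\to0]\ \Rightarrow\ [\operatorname{dist}(x(k)\mid E_w)\to0].\tag{3}$$

A scalar function is well-posed if it has minimizers and every minimizing sequence approaches the set of minimizers. Deng proved that $(\mathcal P)$ is well-posed if $F(E_w)$ is closed and every $f_\lambda+I_C$ is well-posed [5, Th. 3.3]. He deduced [5, Cor. 4.5] that $(\mathcal P)$ is well-posed under the weak coercivity condition of [1],

$$0\in\operatorname{ri}\operatorname{dom}(f_i+I_C)^*\qquad\forall i\in[1,m].\tag{4}$$

Condition (4) is checked one objective at a time, and it allows $E_w$ to be unbounded. However, it excludes functions as simple as $\max\{x,0\}$.

We will see that the two requirements in Deng's definition behave differently. We therefore call $(\mathcal P)$ *essentially well-posed* if (3) holds and every limit of weakly efficient values is attained or improved upon, that is,

$$\operatorname{cl}F(E_w)\subset F(C)+\mathbb R^m_+.\tag{5}$$

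Inclusion (5) holds if either $F(E_w)$ or the upper image $F(C)+\mathbb R^m_+$ is closed. Two questions arise.

(a) What is the weakest condition on the individual objectives that can replace (4) and still guarantee essential well-posedness?

(b) Is there a weakest such condition if $F(E_w)$ must be closed?

We answer both for $C=\mathbb R^n$, by means of the following notion. A *flat* is a nonempty affine subspace. Let $\Gamma$ be the class of proper lower semi-continuous convex functions that are bounded below. For $f\in\Gamma$ and a flat $M$, let

$$v(f,M)=\lim_{\delta\downarrow0}\ \inf\{f(x)\mid\operatorname{dist}(x\mid M)\le\delta\}.$$

When this value is finite, let $S(f,M)=\{x\in M\mid f(x)=v(f,M)\}$, a closed convex set. We say that $f$ is *well-posed along $M$* if either $v(f,M)=+\infty$, or $S(f,M)\neq\emptyset$ and

$$[\operatorname{dist}(x(k)\mid M)\to0,\ \ f(x(k))\to v(f,M)]\ \Rightarrow\ [\operatorname{dist}(x(k)\mid S(f,M))\to0].\tag{6}$$

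This is well-posedness of Levitin–Polyak type under the constraint $x\in M$. For $M=\mathbb R^n$ it is ordinary well-posedness. We use three subclasses of $\Gamma$:

- $\mathcal R$ consists of the functions with $0\in\operatorname{ri}\operatorname{dom}f^*$;
- $\mathcal A$ consists of the functions that are well-posed along all flats;
- $\mathcal W$ consists of the well-posed functions that are well-posed along every flat disjoint from $\arg\min f$.

We will see that $\mathcal R\subset\mathcal A\subset\mathcal W$. The answer to (a) is membership in $\mathcal W$, and the answer to (b) is no.

Work after [5] has related vector well-posedness to nonlinear scalarization [10] and has treated quasiconvex problems with bounded solution sets [4]. Error bounds are known for linear and polynomial data [6, 12]. Error bounds for convex systems are assembled from properties of the individual functions in [15], but only on bounded sets, whereas the difficulty here lies at infinity. The closest precedent for our method is Klee's theorem that intersections of convex sets without flat asymptotes have no flat asymptotes [7, Th. 4]. Martínez-Legaz, Noll and Sosa [9] showed that these are the convex sets on which convex quadratics attain their finite infima. Those results concern the existence of solutions. The corresponding statements for minimizing sequences appear to be new, and Theorem 4.1 shows that attainment on all flats does not suffice for them.

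Section 2 proves that $\mathcal A$ is closed under addition, with no constraint qualification. Section 3 answers question (a). Sufficiency is proved there for every $C$, while necessity is claimed only for $C=\mathbb R^n$. Section 4 shows that no flat of dimension $1,\dots,n-1$ is redundant in the definition of $\mathcal W$, and answers question (b).

As for notation, $[1,m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$, $I_C$ is the indicator function of $C$, and $f^*$ is the conjugate of $f$. A sequence *approaches* a set if its distance to the set tends to zero. Passing from $f(x)$ to the function $(x,w)\mapsto f(x)$ is called *adding dummy variables*.

We use two standard facts. First, $h\in\mathcal R$ if and only if $h=h_0\circ P$, where $P$ is linear and $h_0$ is proper, lower semi-continuous, convex and level-bounded on the range of $P$ (see [1] and [13, Sect. 27]). Second, let $f\in\Gamma$ be finite, and let $M=\ker P$ for an orthogonal projection $P$. The function $y\mapsto\inf\{f(x)\mid Px=y\}$ is finite and convex on the range of $P$, so it has a subgradient $\xi$ at $0$. Hence

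$$v(f,M)=\inf_Mf,\qquad f(x)\ge v(f,M)+\xi^TPx\quad\forall x\in\mathbb R^n.\tag{7}$$

## 2. Well-posedness along flats and sums

We first collect some members of $\mathcal A$.

**Proposition 2.1.**

*(1) $\mathcal R\subset\mathcal A$.*

*(2) Let $f$ be a maximum of finitely many convex quadratic or affine functions, and let $C\ne\emptyset$ be defined by finitely many convex quadratic or affine inequalities. If $f$ is bounded below on $C$, then $f+I_C\in\mathcal A$.*

*(3) Both $\mathcal A$ and $\mathcal W$ are closed under positive multiples and under adding dummy variables.*

*Proof.* (1) Let $h=h_0\circ P$ as above. Let $x(k)$ approach $M$, with $h(x(k))\to v(h,M)<\infty$. Then $\{Px(k)\}$ is bounded, so every subsequence has a further subsequence with $Px(k)\to y\in P(M)$. Since $h_0(y)\le v(h,M)$, the flat $M\cap P^{-1}(y)$ lies in $S(h,M)$. The subsequence approaches this flat, because its residuals in a consistent linear system defining the flat tend to zero.

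(2) A finite system of convex quadratic inequalities that can be satisfied with arbitrarily small violation is consistent [8]. The distance from any point to its solution set is then at most $\tau(\rho+\rho^\gamma)$, where $\rho$ is the violation and $\tau,\gamma>0$ are constants [14]. Apply these facts to the system $x\in C$, $x\in M$, $f(x)\le v(f+I_C,M)$.

(3) Positive multiples are clear. Let $\tilde f(x,w)=f(x)$, and let the flat $\tilde M$ project onto $M$. Sequences approaching $\tilde M$ project to sequences approaching $M$, and the latter can be lifted. So $v(\tilde f,\tilde M)=v(f,M)$. By linear algebra there is a $\kappa$ such that each $(x,w)\in\tilde M$ is within $\kappa\|x-x'\|$ of a point of $\tilde M$ above any given $x'\in M$. Thus (6) passes from $(f,M)$ to $(\tilde f,\tilde M)$. Finally, $\tilde M$ misses $\arg\min\tilde f$ exactly when $M$ misses $\arg\min f$. □

To study a sum, we attach to a sequence a single flat on which all the summands can be tested. Let $M$ be a flat parallel to the subspace $L$. We say that $\{x(k)\}$ *spreads along $M$* if it approaches $M$ and

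$$|\nu^Tx(k)|\to\infty\qquad\forall\nu\in L\setminus\{0\}.$$

**Lemma 2.2.** *Every sequence in $\mathbb R^n$ has a subsequence that spreads along some flat. If a sequence spreads along $M$ and approaches a flat $N$, then $M\subset N$. In particular, $M$ is unique.*

*Proof.* For each subsequence, the vectors $\nu$ for which $\nu^Tx(k)$ converges form a subspace. Choose a subsequence for which this subspace $V$ has the largest dimension. If $\nu\notin V$, then $\nu^Tx(k)$ has no bounded subsequence, by maximality. The projections of $x(k)$ onto $V$ converge to a point $a$, and the subsequence spreads along $a+V^\perp$.

If $\{x(k)\}$ spreads along $M$, then $\nu^Tx(k)$ converges only when $\nu\perp L$, and the limit is then the constant value of $\nu^Tx$ on $M$. So every linear equation valid on $N$ is valid on $M$. □

Observe that

$$f\in\mathcal W,\ \ v(f,N)<\infty\quad\Rightarrow\quad S(f,N)\ne\emptyset.\tag{8}$$

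This holds by definition if $N$ misses $\arg\min f$, and otherwise $S(f,N)=N\cap\arg\min f$. The next lemma is a relative of Klee's theorem [7].

**Lemma 2.3.** *Let $\{x(k)\}$ spread along $M$, and let $h_1,\dots,h_r\in\mathcal W$ be bounded above on this sequence. Then $\bigcap_iS(h_i,M)\ne\emptyset$.*

*Proof.* The values $v_i=v(h_i,M)$ are finite, and the sets $A_i=S(h_i,M)$ are nonempty by (8). Suppose that they have no common point. Separate $A_1\times\dots\times A_r$ from the diagonal inside the affine space $M^r$. This gives $\nu_1,\dots,\nu_r\in L$, not all zero, with

$$\sum_i\nu_i=0,\qquad\sup_{x\in A_i}\nu_i^Tx<\infty\quad\forall i.$$

The numbers $\nu_i^Tx(k)$ add up to zero, and at least one of these sequences is unbounded. So $\nu_i^Tx(k)\to+\infty$ for some $i$, along a subsequence.

Fix $a\in A_i$ and $T>0$. Put

$$t(k)=\frac{T}{\nu_i^T(x(k)-a)},\qquad z(k)=a+t(k)(x(k)-a).$$

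Then $t(k)\to0^+$, and $z(k)$ approaches the flat $N=\{x\in M\mid\nu_i^T(x-a)=T\}$. By convexity, $\limsup h_i(z(k))\le v_i$. Since $N\subset M$, it follows that $v(h_i,N)=v_i$. By (8), $N$ meets $A_i$. As $T$ is arbitrary, $\nu_i^Tx$ is unbounded above on $A_i$, a contradiction. □

The following lemma is the key step. It passes from intersections with hyperplanes to intersections of the sets with one another.

**Lemma 2.4.** *Let $A_1,\dots,A_r$ be closed convex subsets of a flat $M$ with a common point. Assume that, for every $i$ and every hyperplane $H$ of $M$ that meets $A_i$,*

$$\text{every sequence in } A_i \text{ that approaches } H \text{ also approaches } A_i\cap H.\tag{9}$$

*If $\{x(k)\}$ spreads along $M$ and approaches each $A_i$, then it approaches $\bigcap_iA_i$.*

*Proof.* We begin with a claim, which is in the spirit of the good asymptotic behavior studied in [2]. Let $a(k)\in A_i$, let $\nu(k)\in L$ be normal to $A_i$ at $a(k)$, and let $\nu(k)\to\nu$. We claim that

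$$\{\nu^Ta(k)\}\text{ is bounded below.}\tag{10}$$

Otherwise, fix $a\in A_i$ and pass to a subsequence with $T(k)=\nu^T(a-a(k))\to+\infty$. Let $H=\{x\in M\mid\nu^T(x-a)=0\}$. Let $b(k)$ be the projection of $a(k)$ onto $A_i\cap H$, and let $R(k)=\|a(k)-b(k)\|$. Since $\nu(k)^T(b(k)-a(k))\le0$,

$$T(k)=\nu^T(b(k)-a(k))\le\|\nu-\nu(k)\|\,R(k).$$

Hence $R(k)\to\infty$ and $T(k)/R(k)\to0$. For large $k$, the point $b(k)+(a(k)-b(k))/R(k)$ lies in $A_i$. Its distance to $H$ is $T(k)/(R(k)\|\nu\|)\to0$, and its distance to $A_i\cap H$ is $1$. This contradicts (9) and proves (10).

Now suppose that the lemma fails. After projecting onto $M$ and taking a subsequence, we have $x(k)\in M$ and $\operatorname{dist}(x(k)\mid\bigcap_iA_i)\ge\epsilon>0$. We use the penalization familiar from the extremal principle [11]. Put

$$\psi(z)=\Big(\sum_i\operatorname{dist}(z\mid A_i)^2\Big)^{1/2},\qquad\eta(k)=\psi(x(k))^{1/2}.$$

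Then $0<\eta(k)\to0$. Let $z(k)$ minimize $\psi(z)+\eta(k)\|z-x(k)\|$ over $M$. Comparison with $z=x(k)$ gives $\|z(k)-x(k)\|\le\eta(k)$ and $\psi(z(k))\le\eta(k)^2$. In particular, $z(k)\notin\bigcap_iA_i$ for large $k$, so $\psi$ is positive and differentiable at $z(k)$.

Let $a_i(k)$ be the projection of $z(k)$ onto $A_i$, and put $\nu_i(k)=(z(k)-a_i(k))/\psi(z(k))\in L$. Then $\sum_i\|\nu_i(k)\|^2=1$, and minimality gives

$$\Big\|\sum_i\nu_i(k)\Big\|=\|\nabla\psi(z(k))\|\le\eta(k).$$

Along a subsequence $\nu_i(k)\to\nu_i\in L$, where the $\nu_i$ are not all zero and add up to zero. Since $a_i(k)-x(k)\to0$, each sequence $\{\nu_i^Tx(k)\}$ is bounded below by (10). These sequences add up to zero, so all of them are bounded. This is impossible, because $\{x(k)\}$ spreads along $M$. □

**Lemma 2.5.** *Let $h_1,\dots,h_r\in\mathcal W$ and $h=\sum_ih_i$. Let $\{x(k)\}$ approach a flat $N$, with $h(x(k))\to v(h,N)<\infty$, and let it spread along $M$.*

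*(1) For each $i$, $h_i(x(k))\to v(h_i,M)$.*

*(2) If each $h_i$ is well-posed along all flats contained in $M$, then $S(h,N)\neq\emptyset$ and $\{x(k)\}$ approaches $S(h,N)$.*

*Proof.* Put $v_i=v(h_i,M)$. Since the $h_i$ are bounded below, each is bounded on a tail of the sequence. By Lemmas 2.2 and 2.3, $M\subset N$ and the sets $A_i=S(h_i,M)$ have a common point. For any such point $z$,

$$v(h,N)\le h(z)=\sum_iv_i\le\sum_i\liminf h_i(x(k))\le\lim h(x(k))=v(h,N).$$

Equality holds throughout. This proves (1) and shows that $\bigcap_iA_i\subset S(h,N)$.

Under the assumption of (2), the sequence approaches each $A_i$, by (1). If a hyperplane $H$ of $M$ meets $A_i$, then $v(h_i,H)=v_i$ and $S(h_i,H)=A_i\cap H$. So well-posedness along $H$ gives (9), and Lemma 2.4 applies. □

We can now prove the sum rule.

**Theorem 2.6.**

*(1) If $h_1,\dots,h_r\in\mathcal A$ and their sum is not identically $+\infty$, then $\sum_ih_i\in\mathcal A$.*

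*(2) A finite function $f\in\Gamma$ belongs to $\mathcal A$ if and only if $f(x)+\|Ax-b\|^2$ is well-posed for every matrix $A$ and vector $b$.*

*Consequently, the finite members of $\mathcal A$ form the largest class of finite well-posed convex functions on $\mathbb R^n$ that is closed under addition and contains the least squares functions.*

*Proof.* (1) Put $h=\sum_ih_i$. Let $x(k)$ approach $N$, with $h(x(k))\to v(h,N)<\infty$. By Lemmas 2.2 and 2.5, $S(h,N)$ is nonempty, and every subsequence has a further subsequence approaching it.

(2) Least squares functions belong to $\mathcal R$, so necessity follows from (1) and Proposition 2.1. For sufficiency, translate a given flat so that $M=\ker P$, and take $\xi$ from (7). Then

$$f(x)+\|Px-\xi/2\|^2\ge v(f,M)+\|\xi\|^2/4+\|Px\|^2.$$

Every sequence in the premise of (6) is therefore minimizing for the left side, whose set of minimizers is $S(f,M)$. Thus $f$ is well-posed along $M$. □

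**Remark.** The theorem has a consequence for the regularity of unbounded convex sets, in the sense of [3]. Let $A$ and $B$ be nonempty closed convex sets. Suppose that whenever a sequence approaches both $A$ and a flat $M$, the set $A\cap M$ is nonempty and the sequence approaches it, and likewise for $B$. This says that $I_A,I_B\in\mathcal A$. Then $I_{A\times B}\in\mathcal A$, by Proposition 2.1(3) and Theorem 2.6. Well-posedness along the diagonal shows that every sequence approaching both $A$ and $B$ approaches $A\cap B$.

## 3. The weakest condition on individual objectives

We first show that $\mathcal W$ suffices. The error bound below was obtained in [5, Th. 2.3] under a level-coercivity assumption, which forces $E_w$ to be compact.

**Theorem 3.1.** *Assume that $f_i+I_C\in\mathcal W$ for each $i\in[1,m]$. Then $F(C)+\mathbb R^m_+$ is closed, and for every $\epsilon>0$ there is a $\tau(\epsilon)>0$ such that*

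$$\operatorname{dist}(x\mid E_w)\le\tau(\epsilon)\,g(x)\qquad\text{whenever } x\in C,\ \operatorname{dist}(x\mid E_w)\ge\epsilon.\tag{11}$$

*In particular, $(\mathcal P)$ is essentially well-posed, and it is well-posed if $F(E_w)$ is closed.*

*Proof.* We may assume that $\min_Cf_i=0$ for all $i$.

Let $x(k)\in C$ and $F(x(k))\le c(k)\to c$. Pass to a subsequence that spreads along a flat $M$. Lemma 2.3 gives a $z\in C$ with $f_i(z)=v(f_i+I_C,M)\le c_i$ for all $i$. So the upper image is closed.

For $x\in C$, let $\mu(x)=\inf_{\lambda\in\Lambda}(f_\lambda(x)-p(\lambda))\ge0$. If $\hat x\in S_\lambda$, then $f_\lambda(x)-p(\lambda)\le\|F(x)-F(\hat x)\|$. Hence $\mu\le g$ by (2). We claim that

$$[x(k)\in C,\ \mu(x(k))\to0]\ \Rightarrow\ [\operatorname{dist}(x(k)\mid E_w)\to0].\tag{12}$$

It is enough to find a subsequence approaching $E_w$.

The first step follows the proof of [5, Th. 3.3]. Choose $\lambda(k)\in\Lambda$ with $f_{\lambda(k)}(x(k))-p(\lambda(k))\to0$. We may assume that $\lambda(k)\to\lambda$ and that $\{x(k)\}$ spreads along a flat $M$. Let $J=\{i\mid\lambda_i>0\}$ and $\theta(k)=\min_{i\in J}\lambda_i(k)/\lambda_i$, so that $\theta(k)\to1$. For every $z\in C$,

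$$\theta(k)f_\lambda(x(k))\le f_{\lambda(k)}(x(k))\le f_{\lambda(k)}(z)+o(1).$$

Thus $f_\lambda(x(k))\to p(\lambda)$.

Now apply Lemma 2.5 with $N=\mathbb R^n$ to the functions $\lambda_if_i+I_C$, $i\in J$. There are two cases.

- Suppose that $M$ meets $\arg\min_Cf_i$ for some $i\in J$. Then $f_i(x(k))\to0$ by part (1) of the lemma. Since $f_i+I_C$ is well-posed, the sequence approaches $\arg\min_Cf_i\subset E_w$.
- Otherwise, each of these functions is well-posed along all flats contained in $M$. By part (2), the sequence approaches $S_\lambda\subset E_w$.

This proves (12).

By well-posedness, there is an $\alpha>0$ such that, for each $i$, $f_i\ge\alpha$ at all points of $C$ at distance $1$ from $\arg\min_Cf_i$. Convexity gives $f_i(x)\ge\alpha(\operatorname{dist}(x\mid E_w)-1)$ on $C$. Since $p$ is bounded above on $\Lambda$, there is a $\rho$ such that $\mu(x)\ge\frac\alpha2\operatorname{dist}(x\mid E_w)$ whenever the distance is at least $\rho$. For distances between $\epsilon$ and $\rho$, $\mu$ is bounded away from zero by (12). As $\mu\le g$, we obtain (11). □

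By Proposition 2.1 and Theorem 2.6, the hypothesis holds under (4). It also holds when $C$ is defined by finitely many convex quadratic inequalities and each objective is a sum of weakly coercive functions and of finite maxima of convex quadratics, each summand being bounded below on $C$.

The next theorem shows that, without constraints, the hypothesis cannot be weakened for even one function.

**Theorem 3.2.** *Let $f$ be a finite convex function that attains its minimum on $\mathbb R^n$. The following statements are equivalent.*

*(1) $f\in\mathcal W$.*

*(2) For all $d,r\ge0$ and all finite $h_1,\dots,h_r\in\mathcal R$ on $\mathbb R^{n+d}$, the unconstrained problem with objectives $f(x),h_1(x,w),\dots,h_r(x,w)$ is well-posed.*

*(3) For every finite $h\in\mathcal R$ on $\mathbb R^{n+1}$, the unconstrained problem with objectives $f(x),h(x,w)$ is essentially well-posed.*

*Proof.* [(1) ⇒ (2)]: By Proposition 2.1(3), we may take $d=0$. In view of Theorem 3.1, only the closedness of $F(E_w)$ is in question. This set is closed whenever $F(\mathbb R^n)$ is closed [5, Lem. 4.1].

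Let $F(x(k))\to(c,c_1,\dots,c_r)$. Write $h_j=h_{j0}\circ P_j$ with $h_{j0}$ level-bounded, and put $P=(P_1,\dots,P_r)$. Along a subsequence, $Px(k)\to y$. This subsequence approaches the flat $M=P^{-1}(y)$, on which $h_j=c_j$ for all $j$. By (8), $f\le c$ at some point of $M$. If $f$ is unbounded above on $M$, it therefore takes the value $c$ on $M$. If $f$ is bounded above on $M$, then $f$ is constant in the directions of $\ker P$ [13, Th. 8.6]. It is then a continuous function of $Px$, so $f=c$ on $M$. In both cases the limit lies in $F(\mathbb R^n)$.

[(2) ⇒ (3)]: A well-posed problem is essentially well-posed.

[(3) ⇒ (1)]: We use three choices of $h$.

First take $h(x,w)=w^2$. Then $E_w=(\arg\min f\times\mathbb R)\cup(\mathbb R^n\times\{0\})$. If $\{x(k)\}$ is minimizing for $f$, then $F(x(k),1)\to(\min f,1)\in F(E_w)$. So $(x(k),1)$ approaches $E_w$, and $x(k)$ approaches $\arg\min f$. Thus $f$ is well-posed.

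Now let $M$ be a flat that misses $\arg\min f$. After a translation, $M=\ker P$ for an orthogonal projection $P$. Put $v=v(f,M)$, and take $\xi$ from (7).

The second choice is $h(x,w)=\|Px\|^2$. Here $M\times\mathbb R\subset E_w$, so $(v,0)\in\operatorname{cl}F(E_w)$. Inclusion (5) gives a point $\bar x\in S(f,M)$. It follows that $v>\min f$, and hence that $\xi\ne0$.

The third choice is $h(x,w)=h_0(Px,w)$, where

$$h_0(y,w)=\|y\|^2-\xi^Ty+\sqrt{\|y\|^2+w^2}-w+(w-1)_+.\tag{13}$$

This function is finite, convex and level-bounded, so $h\in\mathcal R$. Its purpose is to isolate $M$ from the parallel flats, through the identity

$$\arg\min_wh_0(y,w)=\begin{cases}\{1\},&y\ne0,\\ [0,1],&y=0.\end{cases}\tag{14}$$

By (7), $f+h\ge v$, with equality at $(\bar x,0)$. Hence $(v,0)\in F(E_w)$.

Let $Px(k)\to0$ and $f(x(k))\to v$. Then $F(x(k),0)\to(v,0)$. By essential well-posedness, there are points $(x'(k),w(k))\in E_w$ with $x'(k)-x(k)\to0$ and $w(k)\to0$. Fix a large $k$, and let this point minimize $(1-t)f+th$, where $t\in[0,1]$.

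Every minimizer $x$ of $f$ satisfies $\xi^TPx\le\min f-v<0$, whereas $Px'(k)\to0$. So $t>0$. Therefore $w(k)$ minimizes $h_0(Px'(k),\cdot)$. Since $w(k)\ne1$, (14) gives $x'(k)\in M$ and $h(x'(k),w(k))=0$. On the other hand, $h_0(s\xi,1)=-s\|\xi\|^2+O(s^2)$ is negative for small $s>0$, so $t<1$. As $h(\cdot,w(k))$ is constant on $M$, we conclude that $x'(k)\in S(f,M)$. This proves (6). □

Call a class of finite convex functions, in any number of variables and each attaining its minimum, *admissible* if

- it contains the finite members of $\mathcal R$;
- it is closed under adding dummy variables;
- every unconstrained problem with objectives in the class is essentially well-posed.

Proposition 2.1 and Theorems 3.1 and 3.2 give the answer to question (a).

**Corollary 3.3.** *The finite members of $\mathcal W$ form an admissible class, and this class contains every admissible class.*

## 4. Irredundancy of the flats and closedness of $F(E_w)$

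One might hope to verify membership in $\mathcal W$ using only hyperplanes, or only a dense family of flats. Every function in $\Gamma$ is well-posed along single points. The next theorem shows that no other proper flat can be left out.

**Theorem 4.1.** *Let $M\subset\mathbb R^n$ be a flat with $1\le\dim M\le n-1$. There is a finite $f\in\Gamma$ that is well-posed along every flat except $M$, is not well-posed along $M$, and has no minimizer in $M$. If $\dim M\ge2$, then $f$ can be taken to attain its infimum on every flat.*

*Proof.* Let $j=\dim M$ and $d=n-j$. Choose coordinates $x=(y,u,z)\in\mathbb R^d\times\mathbb R^{j-1}\times\mathbb R$ in which $M=\{y=0\}$. We will raise a member of $\mathcal A$ slightly on a sequence of bounded sets that spreads along $M$.

*Step 1. A function of $y$.* Put $\psi_{d+1}=0$ and $\psi_i(y)=(\psi_{i+1}(y))_+^2-y_i$ for $i=d,\dots,1$. Let

$$\varphi(y)=\psi_1(y)+y_1^2+(\|y\|-1)_+.$$

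Then $\varphi$ is finite, convex and level-bounded, and $\varphi(0)=0$. It has two further properties:

(i) every line through $0$ contains a point $y\ne0$ with $\varphi(y)\le0$;

(ii) $\varphi$ is not affine on any segment $[-y,y]$ with $y\ne0$.

For (i), let the first nonzero coordinate $y_i$ of $y$ be positive. Then $\psi_i(ty)=-ty_i+O(t^2)$. For small $t>0$, this gives $\varphi(ty)<0$ if $i=1$, and $\varphi(ty)=0$ if $i>1$. In particular, $\min\varphi<0$.

For (ii), suppose that $\varphi$ is affine on $[-y,y]$. Then so is each of its convex summands. Hence $y_1=0$, and $\psi_1$ is affine on the segment. If $\psi_i$ is affine there, then $(\psi_{i+1})_+^2$ is affine, nonnegative and zero at the midpoint, so it vanishes. The convex function $\psi_{i+1}$ is then nonpositive and zero at the midpoint, so it vanishes too. Thus $\psi_2,\dots,\psi_d$ vanish on the segment, and $y_2=\dots=y_d=0$.

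*Step 2. Small caps.* By (ii), the origin is an extreme point of the epigraph of $\varphi$. For each integer $q\ge1$, it therefore lies outside the closed convex set

$$\operatorname{co}\{(y,\varphi(y))\mid\|y\|=1/q\}+(\{0\}\times\mathbb R_+).$$

This set contains points vertically above the origin. Strict separation gives an affine function $\ell_q$ with $\ell_q(0)>0$ and $\ell_q<\varphi$ on the sphere $\|y\|=1/q$. By convexity, $\ell_q<\varphi$ for $\|y\|\ge1/q$. The number $\epsilon_q=\max(\ell_q-\varphi)$ is at most the oscillation of $\varphi$ on the ball $\|y\|\le1/q$. So $\epsilon_q\to0$.

*Step 3. The function $f$.* Put $s=\|u\|^2-z$ and $G(x)=\varphi(y)+s_+$. Then $G\in\mathcal A$ by Proposition 2.1 and Theorem 2.6. Fix $1>\alpha_1>\dots>\alpha_{j-1}>1/2$. For $R_q\ge q$, define

$$u(q)=(R_q^{\alpha_1},\dots,R_q^{\alpha_{j-1}}),\qquad\eta_q=\ell_q(0)/(3R_q).$$

When $j=1$, the terms involving $u$ are absent. Choose $R_q$ so large that

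$$1+2\|u(q)\|\le R_q,\qquad\eta_q\le1/2,\qquad\epsilon_q/\eta_q\le R_q\log R_q.$$

The functions

$$b_q=z-2u(q)^Tu+\|u(q)\|^2=\|u-u(q)\|^2-s,\qquad a_q=\ell_q(y)-\eta_qb_q$$

are affine in $x$, and

$$a_q-G\le(\ell_q-\varphi)(y)-\eta_q\big(\|u-u(q)\|^2+|s|\big)\le\epsilon_q.\tag{15}$$

Define $f=\max\{G,\sup_qa_q\}$. This function is finite, convex and bounded below. It equals $G$ outside $K=\bigcup_qK_q$, where $K_q=\{a_q>G\}$. By (15), points of $K_q$ satisfy

$$\|y\|<1/q,\qquad\|u-u(q)\|^2+|s|\le R_q\log R_q.$$

So each $K_q$ is bounded, and $f-G\to0$ at infinity. Moreover,

$$\text{every sequence in } K \text{ that tends to infinity spreads along } M.\tag{16}$$

Indeed, along such a sequence $q\to\infty$ and $y\to0$, which settles the case $j=1$. If $j\ge2$, then $u_i/R_q^{\alpha_i}\to1$ and $z/R_q^{2\alpha_1}\to1$. These exponents are positive and distinct, so every nonzero linear form in $(u,z)$ tends to infinity in absolute value.

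*Step 4. The flat $M$.* On $M$ we have $f\ge G\ge0$. The points $\hat x(q)=(0,u(q),\|u(q)\|^2+R_q)$ tend to infinity, and $G$ vanishes at them. Hence $f(\hat x(q))\to0=v(f,M)$. Also $b_q(\hat x(q))=R_q$ and $\|\nabla b_q\|\le R_q$. At the points of $M$ within distance $1$ of $\hat x(q)$, we thus have

$$f\ge a_q\ge\ell_q(0)-2\eta_qR_q>0.$$

So $f$ is not well-posed along $M$.

If $\varphi(y)<0$, then $f(y,0,z)<0$ for large $z$. Hence $M$ contains no minimizer of $f$. If $j\ge2$, then $(0,0,z)\notin K$ for large $z$, by (16). So $f$ vanishes at these points and attains its infimum on $M$.

*Step 5. The other flats.* Let $N\ne M$ be a flat. Let $x(k)$ approach $N$, with $f(x(k))\to v=v(f,N)$. It suffices to show that $S(f,N)$ is nonempty and is approached by a subsequence. By Lemma 2.2, we may assume that the sequence spreads along a flat $N'\subset N$. If $N'$ is a point, the conclusion follows by continuity.

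Suppose that $N'$ is neither a point nor $M$. Let $e(k)$ be the projection of $x(k)$ onto $S(G,N')$, and put $\rho(k)=\|x(k)-e(k)\|$. The sequence $\{\rho(k)\}$ is bounded. Otherwise, since $G(x(k))$ is bounded above, a subsequence of the points $e(k)+(x(k)-e(k))/\rho(k)$ would violate (6) for $G$ and $N'$. It follows that $\{e(k)\}$ spreads along $N'$ too. By (16) and Lemma 2.2, $e(k)\notin K$ for large $k$. For these $k$,

$$v\le f(e(k))=v(G,N')\le\liminf_l G(x(l))\le\limsup_l G(x(l))\le v.$$

So $e(k)\in S(f,N)$ and $G(x(k))\to v(G,N')$. Since $G\in\mathcal A$, we get $\rho(k)\to0$.

Finally, suppose that $N'=M$. Then $v=v(f,M)=0$, and $N$ contains $M$ strictly. By (i), $N$ contains a point $(\bar y,0,0)$ with $\bar y\ne0$ and $\varphi(\bar y)\le0$. Along the sequence we have $y\to0$ and $G\le f\to0$, so $s_+\to0$. Fix $t\in(0,1]$, and replace each $x(k)=(y,u,z)$ by $(t\bar y,u,z+s_+)\in N$. The new points tend to infinity at a fixed positive distance from $M$, so they eventually lie outside $K$. There $f=\varphi(t\bar y)\le0=v$, so they belong to $S(f,N)$. Hence $\limsup\operatorname{dist}(x(k)\mid S(f,N))\le t\|\bar y\|$. Letting $t\downarrow0$ completes the proof. □

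The same construction shows that $\mathcal W\neq\mathcal A$, and that Theorem 3.1 covers problems outside the scope of the scalarization criterion [5, Th. 3.3].

**Example 4.2.** Let $j\ge2$, and replace $\varphi$ by $\varphi_+$. Property (i) is preserved. So is (ii): if $\varphi_+$ is affine on $[-y,y]$, then $\varphi\le0$ there, and $\varphi(0)=0$ forces $\varphi=0$ on the segment. The resulting $f$ is again well-posed along every flat except $M$. But now $f\ge0$, and $f$ vanishes somewhere on $M$. So $f\in\mathcal W\setminus\mathcal A$. By Theorem 3.2, the unconstrained problem with objectives $f$ and $\|y\|^2$ is well-posed. Yet every weighted sum with two positive weights is ill-posed. Its solution set is $S(f,M)$, and the minimizing sequence $\{\hat x(q)\}$ stays at distance at least $1$ from that set.

We finish with question (b). Call an admissible class *strongly admissible* if all unconstrained problems with objectives in the class are well-posed, including the requirement that $F(E_w)$ be closed.

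**Theorem 4.3.** *The union of all strongly admissible classes is the class of finite members of $\mathcal W$. This union is not strongly admissible. Hence there is no largest strongly admissible class.*

*Proof.* The union is contained in $\mathcal W$ by Corollary 3.3. Conversely, let $f\in\mathcal W$ be finite. Form the class consisting of $f$, its extensions by dummy variables, and the finite members of $\mathcal R$. Repeating an objective does not affect well-posedness, so this class is strongly admissible by Theorem 3.2 and [5, Cor. 4.5].

For the second assertion, let $(u,z)\in\mathbb R^2\times\mathbb R$ and $s=\|u\|^2-z$. Put

$$f_1=\max\{0,\ s+u_1^2-1,\ s-u_1u_2\},\qquad f_2=\max\{0,s\}.$$

All the quadratics here are convex, so $f_1,f_2\in\mathcal A$ by Proposition 2.1(2). For $0<t<1$, take $u=(t,1/t)$ and choose $z$ so that $s=1-t^2$. This point minimizes $f_1$, so it is weakly efficient. Its value is $(0,1-t^2)$. Thus $(0,1)\in\operatorname{cl}F(E_w)$. However, $F(u,z)=(0,1)$ would require $s=1$, $u_1=0$ and $u_1u_2\ge1$. So $F(E_w)$ is not closed. □
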